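\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\def\R{{\mathbb{R}}}
\def\T{{\rm T}}
\def\D{{\cal D}}

\title{A Short Convergence Proof for an Infeasible Interior-point
Arc-search Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of
Yamashita, Iida and Yang for their arc-search algorithm for nonlinear
programming: the squared KKT residual decreases at a constant rate, and the
algorithm stops after finitely many iterations. Existing proofs bound several
step angles separately. We write the new residual as a convex combination of
the old residual and a vector close to the centering target, which gives the
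centrality and sufficient decrease conditions at once. The proof also covers
a cheaper variant of the algorithm. Two assumptions are stated in the form in
which the original proof uses them, and examples show that the theorem is
false if either is kept as printed.
\end{abstract}

\noindent{\bf Keywords:} interior-point method, arc-search, nonlinear
programming, global convergence.

\section{Introduction}

Primal-dual interior-point methods were developed for linear programming and
later carried over to nonlinear programming problems (NLPs). El-Bakry et
al.~\cite{ettz96} analyzed a line-search method for NLPs whose merit function
is the squared norm of the KKT residual. Durazzi and Ruggiero~\cite{dr04}
replaced one of their assumptions by boundedness of the multipliers, and Lai
and Yoshise~\cite{ly24} extended the method to manifolds. W\"achter and
Biegler~\cite{wb00} showed that line-search interior-point methods can stall
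at infeasible points of a well-posed problem.

Arc-search methods, due to Yang~\cite{yang13}, replace the search line by a
part of an ellipse. Yamashita, Iida and Yang~\cite{yiy} proposed such a method
for NLPs. Their main result \cite[Theorem~4.1]{yiy} states that the merit
function decreases at a constant rate and that the algorithm terminates. Their
convergence analysis has eight lemmas. It inverts two nested block matrices
and estimates three step angles, one of them through a trigonometric identity
and an induction over the iterations. Yang~\cite{yang24} later studied a
related algorithm without third derivatives, also estimating the angles one
at a time.

In this paper, we prove the theorem with two short lemmas and one first-order
expansion. The first lemma places the iterates in a compact set on which the
Jacobian is nonsingular. Its ingredients are known: the normalization of the
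multipliers comes from \cite{ettz96,yiy}, and the elimination of variables is
standard (see \cite[Section~3.4]{ly24}). The simplification lies in the second
lemma. In the space of residuals, the centrality condition defines an
intersection of balls. This convex set contains the current residual, and the
target of the Newton step lies in its interior. Thus one convexity inequality
gives both centrality and decrease. Compactness arguments for infeasible
methods, and the use of the residual space, have precedents in Kojima, Noma
and Yoshise~\cite{kny94} and in Wang, Monteiro and Pang~\cite{wmp96}. Our proof
does not invoke a result from any of these papers.

The statement in \cite{yiy} needs a correction. Its assumptions (B3) and (B4)
are printed in forms that do not give the properties its proof uses, and with
either printed form the theorem is false. We assume the properties that are
used, and obtain the full conclusion for all parameter values of \cite{yiy}.
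We also make explicit the smoothness and the step rule on which that proof
relies.

Section~\ref{sec:problem} fixes the notation, and Section~\ref{sec:algorithm}
recalls the algorithm. The proof is in Section~\ref{sec:convergence}.
Section~\ref{sec:examples} gives the two counterexamples, which the proof does
not need, and Section~\ref{sec:conclusions} concludes.

\section{Problem description}\label{sec:problem}

Let $f:\R^n\to\R$, $h:\R^n\to\R^m$ and $g:\R^n\to\R^p$, where $m<n$ and
$p\ge1$. With a slack vector $s$, the problem is
\begin{equation}\label{NP}
\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)-s=0,\quad s\ge0 .
\end{equation}
We keep the notation of \cite{yiy}. Tuples are stacked column vectors, $\D(z)$
is the diagonal matrix with diagonal $z$, $\min(z)$ is the smallest component
of $z$, and $e=(1,\dots,1)\in\R^p$. Norms are Euclidean. The columns of
$\nabla h$ and $\nabla g$ are the gradients of the constraints.

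For $v=(x,y,w,s,z)\in\R^{n+m+3p}$, let
$L(v)=f(x)+y^\T h(x)-w^\T(g(x)-s)-z^\T s$. The KKT residual and its Jacobian are
\[
F(v)=\begin{bmatrix}
\nabla f(x)+\nabla h(x)y-\nabla g(x)w\\ h(x)\\ g(x)-s\\ w-z\\ \D(z)s
\end{bmatrix},\quad
F'(v)=\begin{bmatrix}
\nabla_x^2L&\nabla h&-\nabla g&0&0\\
\nabla h^\T&0&0&0&0\\
\nabla g^\T&0&0&-I&0\\
0&0&I&0&-I\\
0&0&0&\D(z)&\D(s)
\end{bmatrix}.
\]
The merit function is $\phi(v)=\|F(v)\|^2$. As in \cite{yiy}, an
\emph{$\epsilon$-approximate solution} of \eqref{NP} is a point with
$\phi(v)\le\epsilon$ and $(w,s,z)\ge0$. By the Cauchy--Schwarz inequality, the
duality measure $\mu=z^\T s/p$ satisfies
\begin{equation}\label{CS}
p\mu^2\le\|\D(z)s\|^2\le\phi(v).
\end{equation}

\noindent{\bf Assumption}
\begin{itemize}
\item[(A)] Smoothness. The functions $f$, $h$ and $g$ are twice continuously
differentiable. The third derivatives that the algorithm evaluates exist and
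are locally bounded.
\end{itemize}
This is the smoothness used in \cite[Lemma~4.4]{yiy}, and we assume it
throughout. We do not need the other standing assumptions of \cite{yiy}. They
ask for an optimal solution that satisfies the KKT conditions with linearly
independent active gradients, positive definite $\nabla_x^2L$, and strict
complementarity.

\section{The arc-search algorithm}\label{sec:algorithm}

Let $\bar e=(0,0,0,0,e)$. Given a point $v$ and a centering parameter
$\sigma$, the algorithm solves
\begin{equation}\label{directions}
F'(v)\dot v=F(v)-\sigma\mu\bar e,\qquad F'(v)\ddot v=b(v,\dot v),
\end{equation}
where $b(v,\dot v)=-F''(v)[\dot v,\dot v]$. When $w=z$, these are the systems
(7) and (8) of \cite{yiy}. We use only two properties of $b$: it is bounded on
bounded sets, and its fourth block is zero. The next iterate is sought on the arc
\begin{equation}\label{arc}
v(\alpha)=v-\dot v\sin\alpha+\ddot v(1-\cos\alpha).
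\end{equation}

Let $v^0$ be the initial point and $\tau=\min(\D(z^0)s^0)/\phi(v^0)$. Given
parameters $\delta$, $\gamma$ and $\beta$, we call $\alpha\in(0,\pi/2]$
\emph{admissible} if it satisfies the positivity, centrality and sufficient
decrease conditions
\begin{itemize}
\item[(C1)] $w(\alpha)\ge\delta w$ and $s(\alpha)\ge\delta s$,
\item[(C2)] $\min(\D(z(\alpha))s(\alpha))\ge\gamma\tau\,\phi(v(\alpha))$,
\item[(C3)] $\phi(v(\alpha))\le\phi(v)-2\beta\,(\phi(v)-\sigma p\mu^2)\sin\alpha$.
\end{itemize}
Let $\alpha^*$ be the largest $a\in[0,\pi/2]$ such that all angles in $(0,a]$
are admissible.

\begin{algorithm}[the arc-search algorithm of \cite{yiy}]\label{algo}
\mbox{}

\noindent Parameters: $\epsilon>0$, $\delta\in(0,1)$, $\beta\in(0,\frac12]$,
$\bar\sigma\in(0,\frac12)$, $\gamma_{-1}\in[\frac12,1)$, $\theta\in(0,1]$.

\noindent Initial point: any $v^0$ with $w^0=z^0>0$ and $s^0>0$.

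\noindent{\bf for} $k=0,1,2,\dots$
\begin{itemize}
\item[] Step 1: Return $v^k$ if $\phi(v^k)\le\epsilon$.
\item[] Step 2: Pick $\sigma=\sigma_k\in[\bar\sigma,\frac12)$ and
$\gamma=\gamma_k\in[\frac12,\gamma_{k-1}]$, and solve \eqref{directions} at
$v=v^k$.
\item[] Step 3: Pick an admissible $\alpha_k\ge\theta\alpha^*$, and set
$v^{k+1}=v(\alpha_k)$.
\end{itemize}
{\bf end (for)}
\end{algorithm}

The step rule of \cite{yiy} corresponds to $\theta=1$; see
Appendix~\ref{app:angle}. A value $\theta<1$ also permits backtracking, that
is, taking the first admissible angle among $\theta^j\pi/2$, $j=0,1,\dots$.

The fourth block rows of \eqref{directions} preserve $w=z$. Together with
(C1), (C2) and $\gamma_k\le\gamma_{k-1}<1$, this shows that in Step~2 we always have
\begin{equation}\label{invariant}
w=z>0,\qquad s>0,\qquad \min(\D(z)s)\ge\gamma\tau\,\phi(v).
\end{equation}
By (C3), \eqref{CS} and $\sigma_k<\frac12$, every completed iteration satisfies
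\begin{equation}\label{decrease}
\phi(v^{k+1})\le(1-\beta\sin\alpha_k)\,\phi(v^k).
\end{equation}

\section{Convergence analysis}\label{sec:convergence}

By \eqref{invariant} and \eqref{decrease}, the iterates with
$\phi(v^k)>\epsilon$ lie in the closed set
\[
\Omega(\epsilon)=\left\{v:\ w=z\ge0,\ \ s\ge0,\ \
\epsilon\le\phi(v)\le\phi(v^0),\ \
\min(\D(z)s)\ge\tfrac12\tau\phi(v)\right\}.
\]
All components of $w$, $s$ and $z$ are positive on this set. We write
\[
\bar L(v)=\nabla_x^2L(v)+\nabla g(x)\D(s)^{-1}\D(z)\nabla g(x)^\T ,
\]
and let the columns of $N(x)$ be any basis of the null space of
$\nabla h(x)^\T$.

\medskip
\noindent{\bf Assumptions}
\begin{itemize}
\item[(B1)] $\nabla h(x)$ has full column rank for $v\in\Omega(\epsilon)$.
\item[(B2)] The iterates $x^k$ stay in a bounded set.
\item[(B3)] $N(x)^\T\bar L(v)N(x)$ is invertible for $v\in\Omega(\epsilon)$.
\item[(B4)] At every accumulation point $(\bar x,\bar s)$ of $\{(x^k,s^k)\}$,
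the gradients $\nabla h_j(\bar x)$, $1\le j\le m$, together with the gradients
$\nabla g_i(\bar x)$ for which $\bar s_i=0$, are linearly independent.
\end{itemize}

\begin{remark}\label{rem:assumptions}
(B1) and (B2) are as in \cite{yiy}. The printed (B3) asks that $\bar L$ itself
be invertible. This is the same as ours if $m=0$, and both hold if $\bar L$ is
positive definite. The proof of \cite[Lemma~4.3]{yiy} goes on to use the
invertibility of $\nabla h^\T\bar L^{-1}\nabla h$, which does not follow for
indefinite $\bar L$. Given (B1) and the printed (B3), that missing property is
equivalent to our (B3), since each says that the system \eqref{kernel} below
has only the zero solution.

The printed (B4) selects the indices with $s_i^k=0$, and there are none because
$s^k>0$. The proof of \cite[Lemma~4.1]{yiy} applies it to the indices whose
slacks vanish at an accumulation point, as we do.
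\end{remark}

Let $K$ be the closure of the set of iterates with $\phi(v^k)>\epsilon$. We do
not presuppose that Steps~2 and~3 can always be carried out: $K$ is formed from
whatever iterates the algorithm produces.

\begin{lemma}\label{lem:compact}
Under (B1)--(B4), $K$ is a compact subset of $\Omega(\epsilon)$, and $F'$ is
nonsingular on $K$.
\end{lemma}

\begin{proof}
Since $\Omega(\epsilon)$ is closed, it contains $K$. The residuals $F(v^k)$ are
bounded by \eqref{decrease}, so (B2) and the third block of $F$ show that
$(x^k,s^k)$ is bounded. Suppose that $\lambda_k=\|(y^k,z^k)\|$ is unbounded.
Along a subsequence, $\lambda_k\to\infty$ and
$(x^k,s^k,y^k/\lambda_k,z^k/\lambda_k)\to(\bar x,\bar s,\bar y,\bar z)$ with
$\|(\bar y,\bar z)\|=1$. As $w^k=z^k$, the first and last blocks of
$F(v^k)/\lambda_k\to0$ give
\[
\nabla h(\bar x)\bar y-\nabla g(\bar x)\bar z=0,\qquad \D(\bar z)\bar s=0,
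\]
contrary to (B4). Hence $K$ is compact.

Let $v\in K$ and $F'(v)\Delta v=0$. The last three block rows give
$\Delta s=\nabla g^\T\Delta x$ and
$\Delta w=\Delta z=-\D(s)^{-1}\D(z)\Delta s$. The first two then read
\begin{equation}\label{kernel}
\bar L\Delta x+\nabla h\,\Delta y=0,\qquad \nabla h^\T\Delta x=0 .
\end{equation}
Thus $\Delta x=Nu$ with $N^\T\bar LNu=0$. Now (B3) gives $\Delta x=0$ and (B1)
gives $\Delta y=0$, so $\Delta v=0$.
\end{proof}

The next lemma reduces (C2) and (C3) to one estimate. It is purely algebraic.

\begin{lemma}\label{lem:convex}
Let $v$ satisfy \eqref{invariant}, and let $0<\sigma\le\frac12$ and
$t=\sin\alpha\in(0,1]$. Define $q$ by
\begin{equation}\label{q}
F(v(\alpha))=(1-t)F(v)+tq .
\end{equation}
If $\|q-\sigma\mu\bar e\|\le\sigma\mu/5$, then (C2) and (C3) hold.
\end{lemma}

\begin{proof}
Put $\eta=\frac45\sigma\mu$. The last $p$ components of $q$ are at least
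$\eta$, and $\|q\|^2\le(\frac65\sigma\mu)^2p\le\eta p\mu$ because
$\sigma\le\frac12$. Hence the last block of \eqref{q} and the convexity of
$\|\cdot\|^2$ give, for every $i$,
\begin{align}
z_i(\alpha)s_i(\alpha)&\ge(1-t)z_is_i+t\eta,\label{lower}\\
\phi(v(\alpha))&\le(1-t)\phi(v)+t\eta p\mu.\label{upper}
\end{align}
The right-hand side of \eqref{upper} is at most
$\phi(v)-t(\phi(v)-\sigma p\mu^2)$. This gives (C3), since $2\beta\le1$ and
$\phi(v)\ge\sigma p\mu^2$. Next, \eqref{CS} and \eqref{invariant} yield
\[
\gamma\tau p\mu^2\le\gamma\tau\phi(v)\le\min(\D(z)s)\le\mu ,
\]
so $\gamma\tau p\mu\le1$. Multiplying \eqref{upper} by $\gamma\tau$, we obtain
$\gamma\tau\phi(v(\alpha))\le(1-t)z_is_i+t\eta$, and (C2) follows from
\eqref{lower}.
\end{proof}

It remains to expand $F$ to first order.

\begin{theorem}\label{global}
Under (B1)--(B4), every step of Algorithm~\ref{algo} is well defined, and
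there is a constant $\rho\in(0,1)$ such that
\begin{itemize}
\item[(i)] $\phi(v^{k+1})\le\rho\,\phi(v^k)$ in every iteration $k\ge0$;
\item[(ii)] the algorithm returns an $\epsilon$-approximate solution of
\eqref{NP} after finitely many iterations.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $\phi(v^0)>\epsilon$. By Lemma~\ref{lem:compact}, $(F')^{-1}$ is
continuous on the compact set $K\subset\Omega(\epsilon)$. So
\eqref{directions} has a unique solution, and there are $c,M>0$ such that, for
all $v\in K$ and $\sigma\in[\bar\sigma,\frac12]$,
\[
w,s,z\ge ce,\qquad \|\dot v\|,\ \|b(v,\dot v)\|,\ \|\ddot v\|\le M .
\]
Let $\omega(a)=\max\{\|F'(v+d)-F'(v)\|:v\in K,\ \|d\|\le a\}$. This function is
nondecreasing, and $\omega(a)\to0$ as $a\to0$ because $F'$ is uniformly
continuous on bounded sets.

Put $t=\sin\alpha$ and $d=v(\alpha)-v$ for $\alpha\in(0,\pi/2]$. Since
$1-\cos\alpha\le t^2$, we have $\|d\|\le2Mt$. By \eqref{directions} and
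\eqref{arc},
\[
F(v(\alpha))=F(v)+F'(v)d+r
=(1-t)F(v)+t\sigma\mu\bar e+(1-\cos\alpha)\,b(v,\dot v)+r,
\]
where $\|r\|\le2Mt\,\omega(2Mt)$ by the mean value inequality. The vector $q$
of \eqref{q} therefore satisfies
\[
\|q-\sigma\mu\bar e\|\le Mt+2M\omega(2Mt).
\]
Choose $\bar\alpha\in(0,\pi/2]$ so small that, for $0<t\le\sin\bar\alpha$,
\[
2Mt\le(1-\delta)c\qquad\text{and}\qquad
Mt+2M\omega(2Mt)\le\bar\sigma c^2/5 .
\]
In every iteration and for every $\alpha\in(0,\bar\alpha]$, the first
inequality gives (C1). Since $\sigma\mu\ge\bar\sigma c^2$, the second gives
(C2) and (C3) by Lemma~\ref{lem:convex}. Hence $\alpha^*\ge\bar\alpha$, Step~3
can be carried out, and $\alpha_k\ge\theta\bar\alpha$. Now \eqref{decrease}
proves (i) with $\rho=1-\beta\sin(\theta\bar\alpha)$. The algorithm stops at
the latest when $\rho^k\phi(v^0)\le\epsilon$, and (C1) keeps
$(w^k,s^k,z^k)$ positive. This proves (ii).
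\end{proof}

\begin{remark}
The constant $\rho$ is determined by the problem, the parameters and $K$. As in
\cite{yiy}, it may depend on $\epsilon$. Assumptions (B1) and (B3) were used
only on $K$. There they are equivalent, by \eqref{kernel}, to the
nonsingularity of $F'$, which holds in any run that has uniquely determined
directions and terminates.
\end{remark}

\begin{remark}\label{rem:variant}
The proof applies unchanged to any $b$ that is bounded on bounded sets and has
a zero fourth block. One such choice is $b=(0,0,0,0,-2\D(\dot z)\dot s)$, which
was tested in \cite[Section~5.2]{yiy} without a convergence proof. Another is
$b=0$, which gives a line search. Neither requires third derivatives.
\end{remark}

\section{Counterexamples}\label{sec:examples}

We show that neither change described in Remark~\ref{rem:assumptions} can be
omitted. Both problems below are smooth and satisfy all standing assumptions
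of \cite{yiy}. The set $\Omega(\epsilon)$ is defined in \cite{yiy} without the
conditions $w=z\ge0$ and $s\ge0$, so we check the assumptions on that larger
set. Let $0<\epsilon<\frac12$.

\subsection{The printed form of (B3)}

Let $n=2$, $m=p=1$, and
\[
f(x)=\tfrac14x_1^4+2x_1^3+x_1+x_1x_2+\tfrac1{30}x_2^2,\qquad
h(x)=x_2,\qquad g(x)=1 .
\]
With $\psi(u)=u^3+6u^2+1$, we have
\[
\bar L=\nabla_x^2L=\begin{bmatrix}\psi'(x_1)&1\\1&1/15\end{bmatrix},\qquad
\phi(v)\ge(\psi(x_1)+x_2)^2+x_2^2\ge\tfrac12\psi(x_1)^2 .
\]
The optimal solution is $(u^*,0)$ with $s^*=1$ and $z^*=0$, where $u^*<-6$ is
the only real zero of $\psi$. There $\psi'>36$, so $\nabla_x^2L$ is positive
definite. The matrix $\bar L$ is singular only for $x_1=1$ and $x_1=-5$, where
$\psi$ equals $8$ and $26$. Hence the printed (B3) holds whenever
$\phi(v^0)<32$, and (B1) is clear.

Start from $x^0=(u,0)$, $y^0=0$ and $w^0=s^0=z^0=1$. For $u=0$ we have
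$\phi(v^0)=2$, and the first system in \eqref{directions} contains both
$\dot x_2=1$ and $\dot x_2=0$. So no step can be taken.

The failure persists for all small $|u|$. With $\alpha_k=\alpha^*$, we have
$\phi<32$ along every arc traversed, so $x_1^k\in(-5,1)$ and $|x_2^k|<6$. The
third block rows of \eqref{directions} give $s^k=1$. Thus (B2) and both forms
of (B4) hold. But $\psi\ge1$ on $(-5,1)$, so every iterate has
$\phi(v^k)\ge\frac12>\epsilon$.

\subsection{The printed form of (B4)}

Let $n=1$, $m=0$, $p=2$, $f(x)=5x^2$ and $g_1(x)=x-1$. Let $g_2$ be smooth,
with $0\le g_2''\le2$ and $g_2(x)=|x-11|-12$ outside $(10,12)$. For $g_2''$ one
can take a bump of integral $2$ that is symmetric about $11$. By convexity,
$g_2\le-11$ on $[10,12]$. The optimal solution is $x^*=23$, with $s^*=(22,0)$,
$z^*=(0,230)$ and $\nabla_x^2L=10$.

Start from $x^0=0$ and $w^0=s^0=z^0=e$, so that $\phi(v^0)=10$. On
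$\Omega(\epsilon)$ we have $z_i/s_i>0$, hence $\bar L\ge10-w_2g_2''(x)$. If
$g_2''(x)\ne0$, then $\phi(v)\le10$ gives successively $|s_2|>7$,
$|z_2|<\sqrt{10}/7$ and $|w_2|<4$. Thus $\bar L>0$ on $\Omega(\epsilon)$, and
both forms of (B3) hold. Assumption (B1) and the printed (B4) are void.

Near $x=0$, the problem is unchanged if we replace $x$ by $-x$ and exchange the
two constraints. This symmetry fixes $v^0$. As the solutions of
\eqref{directions} are unique, it fixes every iterate. So $x^k=0$, and (B2)
holds. However, $\phi(v^k)\ge\|g(0)-s^k\|^2>2$ for every $k$, however the
angles are chosen subject to (C1).

\section{Conclusions}\label{sec:conclusions}

We derived the convergence theorem of \cite{yiy}, with its assumptions
corrected, from compactness, a first-order expansion and the convexity of the
squared norm. The second derivative of the arc enters the estimate only as an
error term. For this reason the proof covers the variants in
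Remark~\ref{rem:variant}. For the same reason it does not explain the savings
in iterations observed in \cite{yiy}, which would require a second-order
analysis.

\appendix
\section{The step angle}\label{app:angle}

Our (C1) is condition (11) of \cite{yiy}, and (C2) says that the function (13)
there is nonnegative. Condition (C3) is the Armijo condition (14) there, because
\[
-\frac{d}{d\alpha}\phi(v(\alpha))\Big|_{\alpha=0}
=2F(v)^\T F'(v)\dot v=2\left(\phi(v)-\sigma\mu z^\T s\right)
=2\left(\phi(v)-\sigma p\mu^2\right).
\]
In \cite[(16)]{yiy} the sign on the left is omitted, and $\mu z^\T s$ is
written as $\mu^2/p$ instead of $p\mu^2$.

The step in \cite{yiy} is
$\alpha_k=\min\{\tilde\alpha_k,\hat\alpha_k,\check\alpha_k\}$, where the three
angles are the largest ones for (C1), (C2) and (C3). For $\check\alpha_k$ we
follow the definition given in words just before \cite[(18)]{yiy}, since that
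display does not test the value of $\phi$ at the trial point. If each angle is
taken as the end of the initial interval on which its condition holds, then the
minimum equals $\alpha^*$. If $\hat\alpha_k$ and $\check\alpha_k$ are taken as
maxima over all of $(0,\pi/2]$, then the minimum is at least $\alpha^*$. It is
then a valid choice in Step~3 provided that it is admissible, which the
analysis of \cite{yiy} assumes throughout.

\end{document}
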